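# How Smoothed Online Auctions Scale with the Number of Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durvasula, Haghtalab and Zampetakis (EC 2023) showed that Γ-smooth auctions, and in particular competition monotone auctions, can be learned online against a σ-smooth adversary. Their bound on the number of rounds is exponential in the number of bidders $n$. They asked whether a polynomial such as $n^{\Gamma/\sigma}$ is possible.

We answer this question for deterministic single-item auctions, with smoothness measured against a known i.i.d. base measure. Fix small σ and ε, and let Γ exceed an absolute constant. For large $n$, in the worst case over the base measure (which may depend on $n$), the number of rounds needed for average regret ε is as follows.

1. It is at least exponential in $n$ for both classes. For *anonymous* Γ-smooth auctions it is $n^{\Theta(\Gamma/(\sigma\epsilon))}$.
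2. For anonymous competition monotone auctions it is quasi-polynomial, namely $n^{\Theta(\log n/(\sigma\epsilon)^2)}$.
3. If regret is replaced by pseudo-regret, the number in (2) falls to $\exp((\log n)^{1/2+o(1)})=n^{o(1)}$.

Both bounds in (2) also hold in the original Lebesgue model for average regret $\epsilon/n$, the scale at which that model is nontrivial.

## 1 INTRODUCTION

When values are correlated, the losing bids carry information about what the winner will pay. Durvasula et al. [2023] gave the first online learning guarantees for non-parametric classes of auctions that use this information. Their adversary is σ-smooth in the sense of Haghtalab et al. [2020, 2021]: each value profile has density at most $1/\sigma$. Their auctions are Γ-smooth: the level sets of the revenue function have boundary at most Γ. Their main examples include competition monotone auctions, in which a higher bid never helps another bidder win. For these, their algorithms need $n^{O(n)}$ rounds. They leave open whether the dependence on $n$ can be made polynomial, and suggest the form $n^{\Gamma/\sigma}$.

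The question needs a choice of scale. If densities are taken with respect to Lebesgue measure, the second-price auction already earns $1-O(1/(\sigma n))$ per round. So for fixed σ and fixed accuracy, there is nothing to learn once $n$ is large. There are two ways to restore the problem, and we use both. One is to ask for regret $\epsilon/n$. The other, proposed in footnote 6 of their paper, is to change the base measure. We allow any atomless i.i.d. base measure, such as one in which only a few of the $n$ bidders have high values.

Parametric classes depend mildly on $n$. The sample complexity of an anonymous reserve does not depend on $n$ [Jin et al., 2023], and that of Myerson's auction for independent values is nearly linear [Guo et al., 2019]. The non-parametric results we know of do not settle the question. The bounds of Block et al. [2022] that use scale-sensitive dimension do not apply, since that dimension is infinite here. Di Gregorio et al. [2026] obtain near-optimal smoothed regret for mechanisms with two agents. Gao and Wellner [2007] bound the entropy of monotone functions in fixed dimension. Monotone functions of $n$ variables can be learned from $\exp(\tilde\Theta(\sqrt n))$ samples under product measures [Bshouty and Tamon, 1996, Blum et al., 1998, Harms and Yoshida, 2022, Black, 2024], but these results do not exploit symmetry.

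### 1.1 Our Contributions

We show that the answer depends on anonymity. A deterministic anonymous auction is a second-price auction whose reserve is a symmetric function of the losing bids. This is an English auction in which the reserve is set after the losers drop out, as in Lopomo [2001]. Competition monotonicity means that the reserve increases with the losing bids.

All classes below consist of deterministic auctions. The lower bounds assume that σ and ε are below an absolute constant, Γ is above one, and $n$ is large.

**Upper bounds.** These hold against adaptive adversaries, for every atomless i.i.d. base measure.

**Theorems 4.1 and 4.2 (Informal).** *Average regret ε is achievable after $n^{O(\Gamma/(\sigma\epsilon))}$ rounds for anonymous Γ-smooth auctions, and after $n^{O(\log n/(\sigma\epsilon)^2)}$ rounds for anonymous competition monotone auctions. Under Lebesgue measure, the second horizon gives regret $\epsilon/n$.*

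**Theorem 5.1 (Informal).** *For fixed σ and ε, pseudo-regret ε against anonymous competition monotone auctions is achievable after $\exp(O(\sqrt{\log n}\log\log n))$ rounds.*

**Lower bounds.** These use i.i.d. adversaries and allow the learner any randomized truthful auction.

**Theorems 6.2 and 6.3 (Informal).** *For suitable base measures, both exponents in Theorems 4.1 and 4.2 are optimal up to absolute constants, and both classes need exponentially many rounds without anonymity. For competition monotone auctions this includes Lebesgue measure at regret $\epsilon/n$.*

**Theorem 6.4 (Informal).** *For suitable base measures, small constant pseudo-regret against anonymous competition monotone auctions requires $\exp(\Omega(\sqrt{\log n}))$ rounds.*

So the suggested form $n^{\Gamma/\sigma}$ fails in general and is correct for anonymous smooth auctions. For anonymous competition monotone auctions, whether a polynomial horizon exists depends on whether the benchmark is chosen before or after the values are realized.

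### 1.2 Technical overview

*Sorted bids have about $\log n$ coarse coordinates.* After an arcsine change of variable, every order statistic fluctuates by about $n^{-1/2}$. The sorted vector resembles a Brownian path with one unit of time for each doubling of the rank, counted from the nearer end.

*Why the exponent is $\log^2 n$.* A monotone price can react to a common shift of only $g\approx1/\sqrt{\log n}$ standard deviations, and no smaller shift matters much. Describing a Brownian path to uniform accuracy $g$ costs about $g^{-2}$ bits per unit of time, the exponent familiar from small-ball estimates [Kuelbs and Li, 1993]. The total is $\log^2 n$ bits. For the lower bound we find an event on which two sorted profiles are comparable with probability only $\exp(-\Omega(\log^2n))$. A monotone price chosen in hindsight then extracts the winner's whole value on that event.

*Why pseudo-regret is easier.* A fixed benchmark only has to be approximated on average. We express the sorted bids through independent splitting ratios, and show that a symmetric monotone function has total influence $O(\sqrt{\log n})$ in these variables.

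## 2 PRELIMINARIES

**Notation.** Throughout, $n\ge3$ and $\sigma,\epsilon\in(0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We sort a profile $v\in[0,1]^n$ as $v_{(1)}\le\dots\le v_{(n)}$ and call $y(v)=(v_{(1)},\dots,v_{(n-1)})$ its *losing bids*. Vectors are compared coordinatewise.

### 2.1 Auctions

An auction has allocation probabilities $x_i(v)$ with $\sum_ix_i\le1$ and payments $p_i(v)\ge0$. All auctions are dominant-strategy incentive compatible and individually rational at every profile. We write $\mathrm{Rev}(M,v)=\sum_ip_i(v)$. By Myerson [1981],

$$p_i(v)\le v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz. \tag{1}$$

A deterministic auction has prices $r_i(v_{-i})\in[0,1]$. Bidder $i$ wins if $v_i>r_i$, loses if $v_i<r_i$, and pays $r_i$ when she wins.

### 2.2 Smooth Adversaries and Regret

The base measure is $\nu=F^{\otimes n}$, where $F$ is a known atomless distribution on $[0,1]$ with quantile function $Q$. A law μ is *σ-smooth* if $\mu\le\nu/\sigma$. In round $t$ the learner picks an auction $M_t$, and the adversary picks a σ-smooth law based on earlier rounds. A profile $v^t$ is drawn from that law and revealed. The *average regret* against a class $\mathcal M$ is

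$$\mathbb E\Big[\sup_{M\in\mathcal M}\frac1T\sum_{t=1}^T\big(\mathrm{Rev}(M,v^t)-\mathrm{Rev}(M_t,v^t)\big)\Big].$$

The *pseudo-regret* is the same expression with the supremum outside the expectation.

**Definition 2.1.** Let $\rho\in[1/n,1]$. We say that $F$ has *scale* ρ if $1-Q(u)\le\rho(1+2n(1-u))$ for all $u$. We say that $F$ is *ρ-flat* if it has constant density $1/(\rho n)$ on $[1/2,1]$.

Every $F$ has scale 1, and every ρ-flat $F$ has scale ρ. Lebesgue measure is $1/n$-flat.

**Fact 2.2** (Hedge [Freund and Schapire, 1997]). *Against a set of $m$ auctions, average regret $C\sqrt{\log m/T}$ is achievable.*

## 3 ANONYMOUS AUCTIONS AND SORTED BIDS

### 3.1 Classes of Auctions

The first two notions below are those of Durvasula et al., with ν in place of Lebesgue measure.

**Definition 3.1.** A deterministic auction $M$ is

- *Γ-smooth* if, for all $k\in\mathbb N$ and $\tau\in[0,1]$, the closed boxes of the $1/k$-grid that meet both $\{v:\mathrm{Rev}(M,v)\ge\tau\}$ and its complement have total ν-measure at most $\Gamma/k$;
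- *competition monotone* if each $x_i$ is nonincreasing in $v_{-i}$, which makes each $r_i$ nondecreasing;
- *anonymous* if all the $r_i$ equal one symmetric function $r$.

We say that the boxes in the first item are *cut* at level τ.

**Claim 3.2.** *In an anonymous auction, $r(w)\ge\max_jw_j$. Hence the winner is a highest bidder and pays $r(y(v))$.*

*Proof.* Suppose $r(w)<w_j$. Let bidder $i$ bid $w_j$ while the others bid $w$. Then $i$ and $j$ both face the price $r(w)$ and both win, which is impossible. ∎

Conversely, any prices with $r_i(w)\ge\max_jw_j$ define an auction: the highest bidder of least index wins if her bid is at least her price. This auction is competition monotone when the prices are nondecreasing. We use this rule whenever we specify prices. The second-price auction with reserve $a$ has $r(w)=\max(a,\max_j w_j)$.

### 3.2 Order Statistics

Under ν the quantiles $u_i=F(v_i)$ are independent and uniform, and $v_i=Q(u_i)$ almost surely. Let $U_1\le\dots\le U_n$ be the sorted quantiles, and put $Y_k=-n\log(1-U_k)$ and $Y_0=0$.

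**Fact 3.3** ([Rényi, 1953]). *We have $Y_k=\sum_{j\le k}w_jE_j$, where the $E_j$ are independent standard exponentials and $w_j=n/(n-j+1)$. In particular, $w_j\in[1,2]$ for $j\le\lceil n/2\rceil$.*

**Fact 3.4.** *Let a real random variable $X$ have log-concave density $p$, distribution function $P$ and standard deviation $s$. Then $p\le1/s$ [Lovász and Vempala, 2007] and $\min(P,1-P)\le Csp$ [Bobkov, 1999].*

This applies to the increments of $Y$ and to Beta variables with parameters at least 1. For an independent copy $X'$ and a nondecreasing $C^1$ function φ, it gives

$$\mathbb E|\phi(X)-\phi(X')|=2\int\phi'P(1-P)\le Cs\,\mathbb E\phi'(X). \tag{2}$$

The *angles* $\theta_i=\arcsin\sqrt{u_i}$ have density $\sin2\theta$ on $[0,\pi/2]$. The next lemma controls the effect of shifting all of them together.

**Lemma 3.5.** *Let $S=\sum_i2\cot2\theta_i$ and $W=1+n(1-U_{n-1})$. For bounded measurable $f:\mathbb R^n\to\mathbb R$,*

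$$\frac{d}{dz}\mathbb Ef(\theta+z\mathbf 1)=-\mathbb E[f(\theta+z\mathbf 1)S].$$

*Moreover, $\mathbb EW^2\le C$ and $\mathbb E[W|S|]\le C\sqrt{n\log n}$.*

*Proof.* The density of θ, extended by zero, is Lipschitz with compact support. Moving the shift onto the density and differentiating gives the identity. The bound on $\mathbb EW^2$ holds because $1-U_{n-1}\sim\mathrm{Beta}(2,n-1)$.

Write $S=S'+S''$, where $S''$ collects the terms with $\theta_i$ within $n^{-1/2}$ of $0$ or $\pi/2$. The summands of $S'$ are independent and symmetric, with variance at most $C\log n$. By Cauchy–Schwarz, $\mathbb E[W|S'|]\le C\sqrt{n\log n}$.

Each summand of $S''$ has expected absolute value at most $4n^{-1/2}$. Define $W_i$ like $W$, using the second-largest entry of $u_{-i}$. Then $W\le W_i$, $\mathbb EW_i=3$, and $W_i$ is independent of $\theta_i$. Hence $\mathbb E[W|S''|]\le12\sqrt n$. ∎

## 4 REGRET

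**Theorem 4.1.** *Let $F$ have scale ρ. If $T\ge\exp\big(C(\log n/(\sigma\epsilon))^2\big)$, some algorithm has average regret at most $\epsilon\rho$ against anonymous competition monotone auctions, for every adaptive σ-smooth adversary.*

**Theorem 4.2.** *Let $\Gamma\ge1$. If $T\ge n^{C\Gamma/(\sigma\epsilon)}$, some algorithm has average regret at most ε against anonymous Γ-smooth auctions, for every adaptive σ-smooth adversary.*

**Main proof ideas.** Both algorithms partition the possible losing bids into cells and learn one reserve per cell. For smooth auctions, histograms serve as cells. For competition monotone auctions we need to locate every sorted angle to within $o(n^{-1/2})$, and there are too many histograms at that resolution. We use a multiscale code instead.

### 4.1 A Cover of Sorted Profiles

**Lemma 4.3.** *For $0<g\le1/\sqrt{\log n}$, there are at most $\exp(C\log n/g^2)$ axis-parallel cubes of side $Cg/\sqrt n$ whose union contains $(\theta_{(1)},\dots,\theta_{(n)})$ with ν-probability at least $1-Cg^2$.*

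*Proof.* By the symmetry $\theta\mapsto\pi/2-\theta$, it suffices to cover the ranks $k\le m=\lceil n/2\rceil$ and then combine the two halves. We have $\theta_{(k)}=\arccos e^{-x^2/2}$ with $x=\sqrt{Y_k/n}$. The derivative in $x$ is $x/\sqrt{e^{x^2}-1}\le1$. So we need a code that determines every $\sqrt{Y_k}$, $k\le m$, to within $Cg$.

*Low ranks.* Let $k_0=\lceil1/g\rceil$. By Chernoff bounds, outside an event of probability $Ce^{-ck_0}\le Cg^2$ we have $Y_k\le3k_0$ for all $k\le k_0$ and $Y_k\ge k/2$ for all $k>k_0$. Discard that event. Record $\lfloor\sqrt{Y_k}/g\rfloor$ for $k\le k_0$. There are at most $e^{C/g^2}$ possible records.

*Other ranks.* For each dyadic block $((a-1)2^h,a2^h]$ of ranks in $[m]$, define

$$\zeta_{h,a}=2^{-h/2}\sum_{j\text{ in the block}}w_j(E_j-1),\qquad q_a=g\sqrt a\,\kappa(g^2a),$$

where $\kappa(x)=\min(x,1/x)^{1/8}$. Record the integer $z_{h,a}$ nearest to $\zeta_{h,a}/q_a$.

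The set $[k]$ is the disjoint union of the blocks $(h,a_h)$ for which $a_h=\lfloor k/2^h\rfloor$ is odd. Since $a_h\ge2a_{h+1}$, two outcomes with the same record satisfy

$$|Y_k-Y_k'|\le\sum_h2^{h/2}q_{a_h}\le g\sqrt k\sum_h\kappa(g^2a_h)\le Cg\sqrt k.$$

For $k>k_0$ this gives $|\sqrt{Y_k}-\sqrt{Y'_k}|\le Cg$.

*Counting.* Since $\mathbb E\zeta_{h,a}^8\le C$, we have $\Pr[z_{h,a}=z]\le C(q_a|z|)^{-8}$ for $z\ne0$. Thus $\sum_z\Pr[z_{h,a}=z]^{1/2}$ is at most $1+C/q_a$ when $q_a\le1$, and at most $1+C/q_a^4$ otherwise.

For fixed $h$, the entries of $z_h=(z_{h,a})_a$ are independent. Therefore $\Sigma_h=\sum_z\Pr[z_h=z]^{1/2}$ satisfies

$$\log\Sigma_h\le C\sum_{a\le g^{-2}}(g^2a)^{-5/8}+C\sum_{a>g^{-2}}(g^2a)^{-3/2}\le C/g^2.$$

Keep the values of $z_h$ that have probability at least $e^{-4/g^2}/\Sigma_h^2$. There are at most $e^{C/g^2}$ of them, and the others have total probability at most $e^{-2/g^2}$. There are at most $C\log n\le C/g^2$ levels $h$. So we keep $\exp(C\log n/g^2)$ records and discard probability at most $Cg^2$. ∎

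### 4.2 Learning One Reserve per Cell

Given a partition of the losing-bid vectors into cells, a *cell auction* is a second-price auction whose reserve depends only on the cell of $y(v)$. The next lemma is a bracketing argument in the style of Haghtalab et al. [2020].

**Lemma 4.4.** *Fix at most $K$ cells, a partition of the profiles into at most $K$ parts, and a function $h_0\ge0$. Suppose that each $M\in\mathcal M$ has a cell auction $M'$ and a $[0,1]$-valued function $h_M$, constant on each part, such that $\mathbb E_\nu[h_0+h_M]\le\eta$ and, outside a fixed ν-null set,*

$$\mathrm{Rev}(M,v)-\mathrm{Rev}(M',v)\le h_0(v)+h_M(v).$$

*Then average regret $\eta/\sigma+C\sqrt{K\log(T+1)/T}$ is achievable against $\mathcal M$.*

*Proof.* Run Hedge on the $(T+1)^K$ cell auctions whose reserves are multiples of $1/T$. Rounding reserves down costs at most $1/T$ per round.

For a part $P$, let $N_P$ count the rounds with $v^t\in P$. Let $\bar N_P\le T\nu(P)/\sigma$ be the sum of the conditional probabilities of these events. Martingale differences are orthogonal, so $\mathbb E(N_P-\bar N_P)^2\le\mathbb E\bar N_P$. By Cauchy–Schwarz, $\mathbb E\sum_P|N_P-\bar N_P|\le\sqrt{KT}$. For all $M$ simultaneously,

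$$\sum_th_M(v^t)\le\frac T\sigma\mathbb E_\nu h_M+\sum_P|N_P-\bar N_P|.$$

Finally, $\mathbb Eh_0(v^t)\le\mathbb E_\nu h_0/\sigma$ in every round. ∎

### 4.3 Proof of Theorem 4.1

Apply Lemma 4.3 with $g=c\sigma\epsilon/\sqrt{\log n}$. For small $c$, the cubes have side $s=Cg/\sqrt n\le n^{-1/2}$. Drop their last coordinate. Assign $y(v)$ to the first cube that contains $(\theta_{(1)},\dots,\theta_{(n-1)})$, or to a leftover cell if there is none. The parts are the sets of profiles with a common cell.

Let $M$ have price $r$. For $\theta\in\mathbb R^n$, clip each coordinate to $[0,\pi/2]$, set $v_i=Q(\sin^2\theta_i)$, and define $f(\theta)=1-r(y(v))$. This is a nonincreasing function of the lowest $n-1$ sorted angles. By Claim 3.2 and the definition of scale, for $|z|\le s$,

$$0\le f(\theta+z\mathbf 1)\le\rho\big(1+2n(\cos\theta_{(n-1)}+s)^2\big)\le5\rho W. \tag{3}$$

Let $M'$ use reserve $1-\sup_Pf$ on each ordinary cell $P$, and reserve 0 on the leftover cell. Whenever $M$ sells, so does $M'$.

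On the leftover cell, the loss is at most $1-v_{(n-1)}\le2\rho W$. Let $h_0=2\rho W$ there and $h_0=0$ elsewhere. By Cauchy–Schwarz, $\mathbb Eh_0\le C\rho g$.

On an ordinary cell $P$, the loss is at most $h_M:=\sup_Pf-\inf_Pf$. Put $h_M=0$ on the leftover cell. By monotonicity, $h_M\le f(\theta-s\mathbf 1)-f(\theta+s\mathbf 1)$. Lemma 3.5 and (3) now give

$$\mathbb Eh_M\le10s\rho\,\mathbb E[W|S|]\le C\rho g\sqrt{\log n}.$$

For small $c$, Lemma 4.4 therefore applies with $\eta=\sigma\epsilon\rho/2$ and $\log K\le C(\log n/(\sigma\epsilon))^2$. Since $\rho\ge1/n$, its second term is at most $\epsilon\rho/2$ for the stated $T$. ∎

### 4.4 Proof of Theorem 4.2

Divide $[0,1]$ into $k=\lceil2\Gamma/(\sigma\epsilon)\rceil$ equal intervals. The cells are the histograms of the losing bids, and the parts are the histograms of all bids. Thus $K\le(n+1)^k$. Given $M$ with price $r$, let $M'$ use reserve $\inf_Pr$ on each cell $P$. Write $R=\mathrm{Rev}(M,\cdot)$.

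Suppose that $M$ sells at a profile $v$ with no coordinate on the grid. Let $P$ be the cell of $y(v)$, and let $X$ be any grid box with the histogram of $v$. Permuting $v$ and slightly raising the winning bid shows that $\sup_XR\ge r(y(v))$. For each $y'\in P$, the box $X$ contains a profile with losing bids $y'$, obtained by placing the top bid at the upper end of its interval. Hence $\inf_XR\le\inf_Pr$.

The loss at $v$ is therefore at most $\sup_XR-\inf_XR$. Let $h_M$ be the minimum of this quantity over the boxes with a given histogram. Then

$$\mathbb Eh_M\le\sum_X\nu(X)\big(\sup_XR-\inf_XR\big)=\int_0^1\nu(\text{boxes cut at level }\tau)\,d\tau\le\frac\Gamma k\le\frac{\sigma\epsilon}2.$$

Apply Lemma 4.4 with $h_0=0$. ∎

## 5 PSEUDO-REGRET

**Theorem 5.1.** *If*

$$\log T\ge\frac{C\sqrt{\log n}}{\sigma\epsilon^3}\log\frac{2\log n}{\sigma\epsilon},$$

*some algorithm has pseudo-regret at most ε against anonymous competition monotone auctions, for every adaptive σ-smooth adversary.*

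The theorem rests on an approximation result for symmetric monotone functions.

**Theorem 5.2.** *For $\gamma\in(0,1/2]$ there is a linear space $V\subseteq L^2([0,1]^n)$ with*

$$\log\dim V\le C\gamma^{-1}\sqrt{\log n}\,\log(\gamma^{-1}\log n)$$

*such that every symmetric nondecreasing $f:[0,1]^n\to[0,1]$ is within distance $\sqrt\gamma$ of $V$.*

**Main proof ideas.** We bound the total influence and truncate to low degree, following Bshouty and Tamon [1996]. Continuous variables are binned as in Harms and Yoshida [2022]. The new step is a choice of independent coordinates in which the total influence drops from $O(\sqrt n)$ to $O(\sqrt{\log n})$.

### 5.1 Influences of Splitting Ratios

Put $U_0=0$ and $U_{n+1}=1$. Build a tree of rank intervals with root $(0,n+1)$. A node $I=(a,b)$ has length $|I|=b-a\ge2$ and splits at $k=\lfloor(a+b)/2\rfloor$. Its children are those of $(a,k)$ and $(k,b)$ that have length at least 2. Define

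$$\Delta_I=U_b-U_a,\qquad\beta_I=(U_k-U_a)/\Delta_I,\qquad e_I=\min(a,n+1-b).$$

Uniform spacings have a Dirichlet law, so the ratios $\beta_I\sim\mathrm{Beta}(k-a,b-k)$ are independent. They determine all the $U_l$, and

$$0\le\partial U_l/\partial\beta_I\le\Delta_I\,\mathbb 1[a<l<b]. \tag{4}$$

Let $f$ be as in Theorem 5.2, and assume for now that it is a smooth function of the angles. Let $\mathrm{Inf}_I$ be the expected absolute change in $f$ when $\beta_I$ is resampled.

For $\lambda\ge1$, call $I$ *λ-inner* if $e_I\ge\lambda|I|$, and *λ-outer* otherwise. Nodes at one depth are disjoint, and their lengths differ by at most one. So there are at most $C\lambda\log n$ λ-outer nodes.

**Lemma 5.3.** *The λ-inner nodes have total influence at most $C\lambda^{-1/4}\sqrt{\log n}$. All nodes together have total influence at most $C\sqrt{\log n}$.*

*Proof.* Fix a λ-inner node $I=(a,b)$ and write $e=e_I$. Let $G_I$ be the event

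$$\Delta_I\le\frac{2(|I|+e^{1/4})}n,\qquad U_a\ge\frac e{2n},\qquad1-U_b\ge\frac e{2n}.$$

It does not depend on $\beta_I$. By binomial Chernoff bounds, it fails with probability at most $C\exp(-ce^{1/4})$.

Let $\partial_lf\ge0$ be the derivative in $\theta_{(l)}$. On $G_I$, for $a<l<b$,

$$\frac{\partial f}{\partial U_l}=\frac{\partial_lf}{2\sqrt{U_l(1-U_l)}}\le\sqrt{n/e}\;\partial_lf.$$

The standard deviation of $\beta_I$ is at most $|I|^{-1/2}$. Apply (2) conditionally on the other ratios, and use (4) and $|I|\le e$. This gives

$$\mathrm{Inf}_I\le C\exp(-ce^{1/4})+\frac C{\sqrt n}\Big(\frac{|I|}e\Big)^{1/4}\sum_{a<l<b}\mathbb E\,\partial_lf.$$

Now sum over the λ-inner nodes. At most $2e$ of them have $e_I=e$, and all have $e_I\ge\lambda$. So the first terms sum to at most $C/\lambda$.

For fixed $l$, the nodes with $a<l<b$ form a chain. Along it, $|I|/e_I$ is multiplied by at most $2/3$ at each step. So the second terms sum to at most $C\lambda^{-1/4}n^{-1/2}\sum_l\mathbb E\,\partial_lf$. By Lemma 3.5, $\sum_l\mathbb E\,\partial_lf\le\mathbb E|S|\le C\sqrt{n\log n}$. This proves the first statement.

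For the second, take $\lambda=1$. It remains to bound the influence of the at most $C\log n$ outer nodes. Let $Z_I$ be the quantile of $\beta_I$, so the $Z_I$ are independent and uniform. Monotonicity gives $\mathrm{Inf}_I=2\,\mathbb E[f\cdot(2Z_I-1)]$. The outer nodes therefore contribute at most $2\|\sum_I(2Z_I-1)\|_2\le C\sqrt{\log n}$. ∎

*Proof of Theorem 5.2.* We may assume that $f$ is smooth in the angles. Indeed, extending it by clipping and convolving with a narrow Gaussian preserves symmetry, monotonicity and range, and approximates $f$ in $L^2$.

Take $\lambda=C(\log n)^2/\gamma^4$, so the λ-inner nodes have total influence at most $\gamma/8$. Let $m\le C\lambda\log n$ be the number of λ-outer nodes. For each of them, split the range of $Z_I$ into $q=\lceil8m/\gamma\rceil$ equal bins. Let $\bar f$ be the conditional expectation of $f$ given these $m$ bin indices.

By monotonicity, resampling one $Z_I$ within its bin changes $f$ by at most $1/q$ in expectation. Resampling the variables one at a time gives

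$$\|f-\bar f\|_2^2\le\mathbb E|f-\bar f|\le\gamma/8+m/q\le\gamma/4.$$

Let $\bar f=\sum_J\bar f_J$ be the orthogonal Efron–Stein decomposition, in which $\bar f_J$ depends only on the bin indices in $J$. It satisfies $\sum_J|J|\,\|\bar f_J\|_2^2=\sum_I\mathbb E\operatorname{Var}_I\bar f$, where $\operatorname{Var}_I$ is the variance over coordinate $I$ [O'Donnell, 2014, Chapter 8]. By Jensen's inequality and Lemma 5.3, this sum is at most $C\sqrt{\log n}$.

Hence the terms with $|J|>D=\lceil C\sqrt{\log n}/\gamma\rceil$ have total squared norm at most $\gamma/4$. Let $V$ be spanned by the functions of at most $D$ bin indices. Its dimension is at most $(mq+1)^D$. ∎

### 5.2 Proof of Theorem 5.1

Let $\gamma=\sigma\epsilon^3/1024$. For each auction in the class, $r(y(v))$ is a symmetric nondecreasing function of the quantiles. The unit ball of $V$ has a $\sqrt\gamma$-net of size at most $(3/\sqrt\gamma)^{\dim V}$. For each net point, choose a price function $r'$ from the class within $2\sqrt\gamma$ of it, if there is one. Every $r$ is then within $4\sqrt\gamma$ of a chosen $r'$ in $L^2(\nu)$.

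Run Hedge on the second-price auctions with reserves $r'(y)-\epsilon/4$. When $|r-r'|\le\epsilon/4$, such an auction loses at most $\epsilon/2$ against $r$. By Chebyshev's inequality and smoothness, this condition fails in a given round with probability at most $256\gamma/(\sigma\epsilon^2)=\epsilon/4$. For the stated $T$, Hedge adds at most $\epsilon/4$. ∎

## 6 LOWER BOUNDS

As in the lower bounds of Durvasula et al., our benchmark reads the winner's value from the other bids. In the regret bounds it does so in hindsight, so these bounds hold even for a learner who knows the distribution.

Let $F$ be ρ-flat and write $\delta=\sigma\epsilon$. Call a bid *small* if its quantile is below $1/4$. Small bids are less than $1/2$. Let $N$ count them, and put $\xi=(\min(u_i,1/4))_{i\le n}$. The event $G=\{n/8\le N\le n/2\}$ has ν-probability at least $1-2e^{-n/32}$. Let $M_0$ be the second-price auction with reserve $3/4$.

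Given disjoint events $A$ and $B$, we say that an auction *fits* a sample if it earns $v^t_{(n)}$ at each $v^t\in A$ and earns $\mathrm{Rev}(M_0,v^t)$ at each $v^t\in B$.

**Lemma 6.1.** *Let $\sigma,\epsilon\le c$ and $C_0=10^4$. Let $A,B\subseteq G$ be disjoint events determined by ξ, with $\nu(A)\ge C_0\delta$ and $\nu(B)\ge1/8$. There is a σ-smooth law μ on $(A\cup B)\cap\{v_{(n)}\ge3/4\}$ with the following property. If some auction in $\mathcal M$ fits $T$ independent draws from μ with probability at least $1-\epsilon\rho$, then every algorithm has average regret at least $\epsilon\rho$ against $\mathcal M$ on these draws.*

*Proof.* Let $H=\{v_{(n)}\ge3/4\}$. Draw ξ from $\nu(\cdot\mid A)$ with probability $432\epsilon$, and from $\nu(\cdot\mid B)$ otherwise. Then draw $v$ from $\nu(\cdot\mid\xi,H)$. This defines μ.

*Smoothness.* Under ν, given ξ in $G$, the remaining bids number at least $n/2$. They are independent, with density $4/(3\rho n)$ on $[1/2,1]$. With probability at least $\frac n2\cdot\frac1{6n}\cdot\frac23=\frac1{18}$, one of them exceeds $1-\rho/8$ and all the others are below $1-\rho/4$. Hence

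$$\nu(H\mid\xi)\ge\frac1{18},\qquad\mathbb E\big[v_{(n)}-\mathrm{Rev}(M_0,v)\mid\xi,H\big]\ge\frac\rho{144}. \tag{5}$$

So $d\mu/d\nu\le18\max(432\epsilon/\nu(A),8)\le1/\sigma$.

*The auction $M_0$ is optimal for μ.* Given $v_{-i}$ and $v_i>1/2$, the value $v_i$ is uniform on $[1/2,1]$ or on $[3/4,1]$. By (1), the conditional expected payment of $i$ is at most the conditional expectation of $(2v_i-1)x_i$. If $v_i\le1/2$, then $p_i\le x_i/2$. Since $2v_{(n)}-1\ge1/2$ on $H$, no auction earns more than $\mathbb E_\mu[2v_{(n)}-1]$ in expectation. For $M_0$, each of these bounds is an equality.

*Regret.* The learner thus earns no more than $M_0$ in expectation. By (5), a fitting auction gains at least $432\epsilon\cdot\rho/144=3\epsilon\rho$ per round over $M_0$ in expectation. The samples that cannot be fitted reduce this by at most $2\epsilon\rho$. ∎

### 6.1 Competition Monotone Auctions

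**Theorem 6.2.** *Let $F$ be ρ-flat, $n\ge C$ and $\sigma,\epsilon\le c$. In each case below, there is an i.i.d. σ-smooth adversary that forces average regret at least $\epsilon\rho$ on every algorithm.*

*(a) The class is anonymous competition monotone auctions, $\sigma\epsilon\ge n^{-1/3}$, and $T\le\exp\big(c(\log n/(\sigma\epsilon))^2\big)$.*

*(b) The class is all competition monotone auctions, and $T\le(n/(\sigma\epsilon))^{cn}$.*

*Proof.* Both parts take $A$ to be a thin slab. Let $Z$ be a statistic with standard deviation at most $s$ under ν. Suppose that, on $G$, it is determined by ξ and has no atoms. By Chebyshev's inequality, its quartiles conditional on $G$ are at most $Cs$ apart. Cut the range between them into $\lfloor1/(4C_0\delta)\rfloor$ equal intervals, and let $[z_1,z_2]$ be the heaviest on $G$. Then

$$A=G\cap\{z_1\le Z\le z_2\},\qquad B=G\cap\{Z<z_1\}$$

satisfy the hypotheses of Lemma 6.1, and $\eta:=z_2-z_1\le C\delta s$.

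(a) Put $d=\lfloor\frac14\log_2n\rfloor$, $L=\lfloor c_1d/\delta^2\rfloor$ and $m=dL$, where $c_1$ is a small constant. Let $b_1\le\dots\le b_m$ list each of $1,2,\dots,2^{d-1}$ exactly $L$ times. Put $k_i=b_1+\dots+b_i$. Since $\delta\ge n^{-1/3}$, we have $k_m\le L2^d\le n/8$. Define

$$X_i=Y_{k_i}/\sqrt{b_i},\qquad Z=\sum_{i=1}^mX_i.$$

These are nondecreasing functions of the losing bids, and on $G$ they are determined by ξ.

The increments $D_i=Y_{k_i}-Y_{k_{i-1}}$ are independent, with variances in $[b_i,4b_i]$. Therefore

$$\operatorname{Var}Z\le\sum_i4b_i\Big(\sum_{l\ge i}b_l^{-1/2}\Big)^2\le CmL^2,$$

and so $\eta\le C\delta L\sqrt m$. By Fact 3.4, the vector $(D_i/\sqrt{b_i})_i$ has density at most 1. The vector $X$ is its image under a triangular linear map with unit diagonal, so $X$ also has density at most 1.

Suppose that $v,v'\in A$ and $y(v)\le y(v')$. Then $X'-X$ lies in the simplex $\{x\ge0:\sum_ix_i\le\eta\}$. For independent draws from ν, this has probability at most

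$$\frac{\eta^m}{m!}\le\Big(\frac{e\eta}m\Big)^m\le\big(C\delta\sqrt{L/d}\big)^m\le e^{-m},$$

provided that $c_1$ is small. Now take $T\le e^{m/4}$ draws from μ. Two draws in $A$ have comparable losing bids with probability at most $T^2\sigma^{-2}e^{-m}$. This is at most $\epsilon\rho$, because $m\ge c(\log n/\delta)^2$ and $\sigma^2\epsilon\rho\ge n^{-2}$.

If there is no such pair, use the symmetric nondecreasing price defined on sorted vectors by

$$r(y)=\max\Big(\{3/4,\ y_{n-1}\}\cup\{v^t_{(n)}:v^t\in A,\ y(v^t)\le y\}\Big).$$

It charges the full top value at each draw in $A$. A draw in $B$ has smaller $Z$ than every draw in $A$, so its losing bids dominate none of theirs. It is therefore priced as in $M_0$. The auction fits the sample, and Lemma 6.1 applies.

(b) Take $Z=\sum_i\xi_i$, so that $\eta\le C\delta\sqrt n$. Let $r_i(w)$ be the maximum of $3/4$, the entries of $w$, and all $v_i^t$ such that $v^t\in A$ has top bidder $i$ and $v^t_{-i}\le w$.

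If the draw $v^t$ affects the top bidder's price at another draw $v^{t'}$, then $\xi^t\le\xi^{t'}$. This is impossible when $v^{t'}\in B$. When $v^{t'}\in A$, condition on it and choose $m=\lceil n/8\rceil$ of its small coordinates. On these coordinates, the quantiles of $v^t$ must lie in a simplex of volume

$$\eta^m/m!\le(C\delta/\sqrt n)^m\le(\delta/n)^{n/16}.$$

So fitting fails with probability at most $T^2\sigma^{-2}(\delta/n)^{n/16}$. This is at most $\epsilon\rho$ for the stated $T$. ∎

### 6.2 Smooth Auctions

Let $F^*$ spread mass $1/4$ uniformly on $[0,1/6]$, mass $3/4-1/(2n)$ uniformly on $[1/3,1/2]$, and mass $1/(2n)$ uniformly on $[1/2,1]$. It is 1-flat, and its density is at most 5.

**Theorem 6.3.** *Let $F=F^*$, $n\ge C$, $\Gamma\ge C$, $\sigma,\epsilon\le c$ and $\Gamma/(\sigma\epsilon)\le n^{1/3}$. There is an i.i.d. σ-smooth adversary that forces average regret at least ε on every algorithm*

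*(a) against anonymous Γ-smooth auctions, when $T\le n^{c\Gamma/(\sigma\epsilon)}$;*

*(b) against all deterministic Γ-smooth auctions, when $T\le(c\Gamma/(\sigma\epsilon))^{n-2}$.*

*Proof.* Each value of $N$ has probability at most $C/\sqrt n\le\delta$. So there is an event $A\subseteq G$, determined by $N$, with $C_0\delta\le\nu(A)\le2C_0\delta$. Apply Lemma 6.1 with $B=G\setminus A$. Almost surely, all sampled bids are distinct and irrational.

For each $v^t\in A$, raise the price of $M_0$ to $v^t_{(n)}$ when the other bids equal the losing bids of $v^t$. In (a), do this for every bidder and every ordering of the other bids. In (b), do it only for the top bidder $i$ of $v^t$, at the vector $v^t_{-i}$. The resulting auction fits the sample.

This auction agrees with $M_0$ outside the set Λ of profiles whose top bid is at least $3/4$ and faces a modified price. We check that it is Γ-smooth. The grids with $k\le\Gamma$ impose no condition, so let $k>\Gamma$.

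Each nontrivial level set of $M_0$ is $\{v_{(n)}\ge3/4\}$ or $\{v_{(n-1)}\ge\tau\}$ with $\tau>3/4$. A box cut by such a set has a side containing the threshold, so these boxes have measure at most $2/k$. It remains to show that the boxes meeting Λ have measure at most $\Gamma/(2k)$. Put $K=\Gamma/(4C_0\delta)$, so that $\Gamma\le K\le n^{1/3}$.

*Grids with $k\le K$.* No grid interval meets both $[0,1/6]$ and $[1/3,1]$. So within a box, $N$ is almost everywhere constant, and the boxes meeting Λ lie in $A$ up to a null set. Their measure is at most $2C_0\delta\le\Gamma/(2k)$.

*Grids with $k>K$, part (b).* Here Λ consists of at most $T$ axis-parallel segments. The boxes meeting it have measure at most $T(5/k)^{n-1}$. This is at most $5/k$ when $T\le(K/5)^{n-2}$.

*Grids with $K<k\le n^2$, part (a).* Put $\ell=\lfloor K/6\rfloor\ge24$ and let $T\le n^{\ell/8}$. From the grid intervals inside $[0,1/6]$, form ℓ disjoint groups, each of $F$-mass at least $c/\ell$. In the boxes associated with one draw $v^t$, the number of bids in each group is prescribed.

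Multinomial counts are independent Poisson counts conditioned on an event of probability at least $c/\sqrt n$. A Poisson variable of mean λ has point probabilities at most $C/\sqrt\lambda$. The prescribed counts therefore have probability at most

$$C\sqrt n\,(C\ell/n)^{\ell/2}\le n^{1-\ell/4}.$$

Summing over the draws gives at most $n^{1-\ell/8}\le n^{-2}\le1/k$.

*Grids with $k>n^2$, part (a).* Fix $m=\lceil n/8\rceil$ small bids of $v^t$. A profile in an associated box has $m$ distinct bidders in the grid intervals of these bids. This has probability at most $(3n/(2k))^m\le k^{-m/3}$. Since $T\le n^{n^{1/3}}$, the sum over the draws is at most $1/k$. ∎

### 6.3 Pseudo-regret

The last bound embeds random monotone DNFs [Talagrand, 1996] in about $\log n$ order statistics. The use of inputs that satisfy exactly one term is standard; see Black [2024].

**Theorem 6.4.** *Let $F$ be 1-flat, $n\ge C$, $\sigma\le c$ and $T\le\exp(c\sqrt{\log n})$. For every algorithm there is an i.i.d. σ-smooth adversary that forces pseudo-regret at least $1/64$ against anonymous competition monotone auctions.*

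*Proof.* Put $d=\lfloor\log_4(n/8)\rfloor$. For $j\in[d]$, define

$$X_j=2^{-j}(Y_{4^j}-\mathbb EY_{4^j}),\qquad\chi_j=\mathbb 1[X_j\ge1].$$

The bits $\chi_j$ are nondecreasing in the losing bids, and on $G$ they are determined by ξ. Write $|\chi|$ for their sum. Under ν they have three properties.

1. *The mean of $|\chi|$ lies in $[cd,4d/5]$.* Each $X_j$ has variance in $[1,4]$, so this follows from the central limit theorem and Cantelli's inequality.
2. *The variance of $|\chi|$ is at most $Cd$.* View $|\chi|$ as a function of the $d$ independent increments of $(Y_{4^j})_j$. By Fact 3.4, resampling increment $j$ changes bit $l>j$ with probability at most $C2^{j-l}$. The change in $|\chi|$ thus has $L^2$ norm at most $C$, and the Efron–Stein inequality gives the bound.
3. *Any ω given bits are all 1 with probability at most $e^{-c\omega}$.* The sum of the corresponding $X_j$ has the form $\sum_i\alpha_i(E_i-1)$, with $|\alpha_i|\le2$ and $\sum_i\alpha_i^2\le12\omega$. Bernstein's inequality gives the bound.

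A *term* is a set of $\omega=\lfloor\sqrt d\rfloor$ bits, and it is satisfied if they are all 1. With probability at least $3/4$, $|\chi|$ is within $C\sqrt d$ of its mean. On that range, the probability $\binom{|\chi|}\omega/\binom d\omega$ that a uniformly random term is satisfied lies in $[cq,q]$ for some $q\le1/2$.

Draw $\lceil1/q\rceil$ independent terms. Each χ in the range satisfies exactly one of them with probability at least $c$. We can therefore fix the terms so that the disjoint events

$$A_j=G\cap\{\text{term }j\text{ and no other is satisfied}\}$$

have total probability at least $c$. By the third property, each has probability at most $e^{-c\omega}$.

For a set $J$ of indices, define $\mu_J$ as follows. Draw ξ from ν conditioned on $\bigcup_jA_j$, and let $j$ be its index. Then draw $v$ given ξ, conditioned on exactly one bid exceeding $1/2$, and on that bid lying in $[15/16,1]$ if $j\in J$ and in $[3/4,13/16]$ otherwise. Given ξ, this condition has probability at least $1/72$. So $\mu_J$ is σ-smooth for $\sigma\le c$. The joint law of the top bidder's identity and the other bids does not depend on $J$.

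Choose $J$ uniformly at random. The benchmark uses reserve $15/16$ if a term indexed by $J$ is satisfied, and reserve $3/4$ otherwise. It is anonymous and competition monotone, and it earns $27/32$ on average.

In any round, the index $j$ is new except with probability $CTe^{-c\omega}\le1/64$. When it is new, the top value is equally likely to lie in either interval, given the past, the top bidder's identity and the other bids.

Take values $z\in[3/4,13/16]$ and $z'\in[15/16,1]$, and let $x$ be the top bidder's allocation at $z$. The revenue at $z$ is at most $zx+(1-x)/2$. At $z'$ she keeps utility at least $(z'-z)x$, so the revenue is at most $z'-(z'-z)x$. The sum of these bounds is affine in $x$, and so is at most $\max(z'+1/2,\,2z)\le13/8$.

The learner therefore earns at most $13/16+1/64=27/32-1/64$ per round on average over $J$. Some fixed $J$ gives the claim. ∎

## 7 CONCLUSIONS

For anonymous deterministic auctions, and in the parameter ranges of Section 6, we have determined the number of rounds needed for low regret up to a constant factor in the exponent. It is polynomial in $n$ for smooth auctions with fixed Γ, and quasi-polynomial for competition monotone auctions. Several questions remain.

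- *Independent noise for each bidder.* Perturbing each value separately can make σ exponentially small in $n$, and our upper bounds are then weak. What is the right horizon for anonymous auctions in that model?
- *The remaining gap for pseudo-regret.* For fixed σ and ε, Theorems 5.1 and 6.4 differ by a factor of $\log\log n$ in the exponent. We have not optimized the dependence on σ and ε there.
- *Randomized benchmarks.* Claim 3.2 uses determinism. Do the upper bounds extend to randomized anonymous auctions?
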